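# A Simpler Proof of the Probability Ranking Principle for the F-Measure with Independent Judgments

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier judged by the F-measure cannot treat each document in isolation. Lewis's theorem says that it can still rely on a ranking: if class memberships are independent, no classification that maximizes expected $F_\beta$ accepts one document while rejecting a more probable one. We give a short proof for all $\beta \ge 0$ and all membership probabilities. The expected gain from exchanging the two documents is an affine function of the accepted document's probability, and its sign can be seen at two points without evaluating an expectation. We also show that one step of the original proof needs a justification it was not given.

## 1 Introduction

A system that filters a batch of $n$ documents has $2^n$ classifications to choose from. Suppose it is scored by the F-measure and the documents are judged independently. A theorem of Lewis [1, Appendix B] then lets it sort the documents by probability of class membership and examine only $n+1$ cutoffs. Exact algorithms for optimizing the F-measure are built on this fact [2, 3].

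The natural way to prove the theorem is to show that exchanging an accepted document for a more probable rejected one raises the expected score. The obstacle is that the F-measure is a ratio, whose numerator and denominator depend on the same random judgments. We get around it by letting the probability of the accepted document vary, and making three observations:

1. Plotted against that probability, the expected gain from the exchange is a straight line.
2. The gain is zero when the two documents are equally probable.
3. The gain is positive when the accepted document is certain to be a nonmember.

The gain is therefore positive everywhere in between.

Section 2 defines the measure, and Section 3 describes the principle and illustrates the argument. Section 4 examines the role of independence, and Section 5 compares our argument with earlier ones. The formal statement and complete proof are in Appendix A, which uses nothing but the definition of $F_\beta$.

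## 2 Measuring Expected Effectiveness

We follow the notation of [1]. A classification is a vector $\vec s \in \{0,1\}^n$, where $s_i=1$ means that document $i$ is assigned to the class. The unknown correct judgments $\vec Z=(Z_1,\dots,Z_n)$ are independent Bernoulli variables with $P(Z_i=1)=p_i$.

For $\beta\ge 0$ and $\vec s\ne\vec 0$, Van Rijsbergen's F-measure [4] is

$$F_\beta(\vec s,\vec Z)=\frac{(\beta^2+1)\sum_i s_iZ_i}{\sum_i s_i+\beta^2\sum_i Z_i}. \tag{1}$$

The denominator is at least 1. The empty classification receives a constant $C_F$ if $\vec Z=\vec 0$, and 0 otherwise. The choice of $C_F$ will not matter, since the proof compares only nonempty classifications. A classification is *optimal* if it maximizes $\mathrm E[F_\beta(\vec s,\vec Z)]$.

## 3 Optimizing by Ranking

The Probability Ranking Principle (PRP) originated in text retrieval [5], and Lewis adapted it to binary classification. For the F-measure he stated it in a strong form, which constrains every optimum:

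> **The PRP for $F_\beta$:** If judgments are independent, then in every optimal classification each assigned document is at least as likely to be a class member as each unassigned document.

Figure 1 illustrates our argument on a test set from [1], with probabilities 0.4, 0.4 and 0.2. A classifier that assigns documents 1 and 3 violates the PRP, and we want to show that assigning documents 1 and 2 is better.

| $p_3$ | Assign 1 and 3 | Assign 1 and 2 | Gain |
|---|---|---|---|
| 0.0 | 0.2400 | 0.4800 | 0.24 |
| 0.2 | 0.3376 | 0.4576 | 0.12 |
| 0.4 | 0.4352 | 0.4352 | 0.00 |

*Figure 1: Exact expected $F_1$ before and after an exchange, with $p_1=p_2=0.4$ and three values of $p_3$.*

The sign of the gain could have been found without any of these numbers. In the top row the exchange trades a certain nonmember for a possible member, so it helps. In the bottom row it trades two interchangeable documents, so it has no effect. The row we care about is a weighted average of those two. Appendix A gives this reasoning in general.

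## 4 The Role of Independence

The proof in [1] begins with the same exchange, between an assigned document $j$ and an unassigned document $k$. Write $m=\sum_i s_i$ and $R=\sum_i Z_i$. Optimality of $\vec s$ gives

$$\mathrm E\left[\frac{Z_j-Z_k}{m+\beta^2R}\right]\ge 0. \tag{2}$$

That proof then discards the denominator, on the grounds that it is positive and common to both classifications. This leaves $\mathrm E[Z_j-Z_k]\ge0$, which is already the desired conclusion. But the denominator varies with the outcome, so these grounds are not enough. They make no use of independence, and without independence the conclusion is false.

To see this, let $\vec Z$ equal $(1,0,0,0)$, $(0,1,0,0)$ or $(0,0,1,1)$, with probabilities 0.26, 0.47 and 0.27 respectively. Figure 2 covers all classifications. The unique optimum assigns document 1 and rejects document 3, although $p_1=0.26<0.27=p_3$.

| Assigned among 1, 2 | Neither of 3, 4 | One of 3, 4 | Both of 3, 4 |
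|---|---|---|---|
| neither | 0.000 | 0.180 | 0.270 |
| 1 only | 0.260 | 0.308 | 0.346 |
| 2 only | 0.470 | 0.448 | 0.451 |
| both | **0.487** | 0.473 | 0.472 |

*Figure 2: Expected $F_1$, to three places, for a test set with dependent judgments.*

Waegeman and colleagues [6] study more broadly how marginal probabilities fail under dependence. Our point here is only that the step following Equation 2 contains the whole difficulty of the theorem.

## 5 Discussion

The theorem itself is not in doubt. Jansche [2] obtained the ranking rule independently, and it has since been generalized [7]. The literature suggests three ways to supply the missing step. We outline them in our own notation to show what our proof saves.

**Evaluating the gain.** The direct repair of [1] fixes the other $n-2$ judgments and considers the four values of $(Z_j,Z_k)$. Two contribute nothing. The other two turn out to share a denominator, and their probabilities combine as $p_k(1-p_j)-p_j(1-p_k)=p_k-p_j$. With $W=R-Z_j-Z_k$, the gain is then

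$$(\beta^2+1)(p_k-p_j)\,\mathrm E\left[\frac1{m+\beta^2(1+W)}\right]. \tag{3}$$

A similar pairing of outcomes is used for a related problem in [8, Proposition 4]. Our proof needs neither the pairing nor the factorization, and never derives a formula for the gain.

**Scoring each document.** For fixed $m$, the expected F-measure is a sum of scores, one for each assigned document [6]. One must then show that the scores are ordered like the $p_i$, as Dai and Li [9] do for the Dice measure ($F_1$) under independence. The difference of two scores is the gain from an exchange, so the decomposition leaves that comparison still to be made. Likewise, the brief argument in [10, Section 3.1], which fixes $R$, relies implicitly on the fact that conditioning on $R$ preserves the order of the probabilities. We need neither intermediate result.

**Proving monotonicity.** Nguyen and Hüllermeier [11] show that expected $F_1$ increases with the probability of an assigned document and decreases with that of a rejected one. Together with symmetry and a check of strictness, this gives the ranking rule. This route is the closest to ours in spirit, since it also varies the probabilities. However, it needs two monotonicity statements, and each compares fractions with different denominators. We vary one probability and prove no monotonicity statement. The only fractions we compare have the same denominator.

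The exchange and the framing by contradiction are taken from Lewis. The fact that an expectation over independent trials is affine in each success probability is standard, and Hoeffding [12] combined it with symmetry in studying the number of successes. Our contribution is to use these facts to reduce the PRP to the two cases $p_j=0$ and $p_j=p_k$.

The argument uses very little about $F_\beta$. Let $a,b,c,d$ count true positives, false positives, false negatives and true negatives. Steps 1 and 2 of Appendix A hold for any real-valued function of these counts. In Step 3 the exchange leaves the counts unchanged if $Z_k=0$, and replaces them by $(a+1,b-1,c-1,d+1)$ if $Z_k=1$. For independent judgments, the proof therefore covers every measure that strictly increases under this replacement. This recovers the theorem of Natarajan and colleagues [7] on *TP monotonic* measures.

## 6 Future Work

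Real collections contain near duplicates and other documents whose judgments are correlated. Figure 2 shows that the PRP can then fail, and Wang and Dai [13] study how to optimize the Dice measure under local dependence. It would be useful to know which realistic models of dependence allow an approximate form of our first two steps, and whether that yields good bounds on the effectiveness lost by ranking.

## 7 Conclusion

For independent judgments, the PRP for the F-measure can be proved without computing an expected F-measure or a difference of two. An exchange helps when it discards a certain nonmember for a possible member, and is neutral between equally probable documents. Every violation of the PRP is a mixture of these two situations, with positive weight on the first.

## References

[1] D. D. Lewis. Evaluating and optimizing autonomous text classification systems. In *SIGIR 95*, pages 246–254, 1995.

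[2] M. Jansche. A maximum expected utility framework for binary sequence labeling. In *Proceedings of the 45th Annual Meeting of the ACL*, pages 736–743, 2007.

[3] N. Ye, K. M. A. Chai, W. S. Lee, and H. L. Chieu. Optimizing F-measures: A tale of two approaches. In *ICML*, 2012. arXiv:1206.4625.

[4] C. J. van Rijsbergen. *Information Retrieval*. Butterworths, London, second edition, 1979.

[5] S. E. Robertson. The probability ranking principle in IR. *Journal of Documentation*, 33(4):294–304, 1977.

[6] W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng, and E. Hüllermeier. On the Bayes-optimality of F-measure maximizers. *Journal of Machine Learning Research*, 15, 2014. arXiv:1310.4849.

[7] N. Natarajan, O. Koyejo, P. Ravikumar, and I. S. Dhillon. Optimal decision-theoretic classification using non-decomposable performance metrics. arXiv:1505.01802, 2015.

[8] K. Jasinska-Kobus, M. Wydmuch, K. Dembczyński, M. Kuznetsov, and R. Busa-Fekete. Probabilistic label trees for extreme multi-label classification. arXiv:2009.11218, 2020.

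[9] B. Dai and C. Li. RankSEG: A consistent ranking-based framework for segmentation. *Journal of Machine Learning Research*, 24, 2023. arXiv:2206.13086.

[10] S. Gigot-Léandri, G. Morand, A. Joly, F. Munoz, D. Mouillot, C. Botella, and M. Servajean. How to optimize multispecies set predictions in presence-absence modeling? arXiv:2602.11771, 2026.

[11] V.-L. Nguyen and E. Hüllermeier. Reliable multilabel classification: Prediction with partial abstention. In *AAAI*, 2020. arXiv:1904.09235.

[12] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27(3):713–721, 1956.

[13] Z. Wang and B. Dai. On the relaxation of conditional independence assumption for image segmentation. arXiv:2609.38930, 2026.

## A Proof of the PRP for $F_\beta$

**Theorem** (Lewis [1]): *Fix a real $\beta\ge0$ and independent Bernoulli variables $Z_1,\dots,Z_n$ with parameters $p_1,\dots,p_n\in[0,1]$. If $\vec s$ maximizes $\mathrm E[F_\beta(\vec s,\vec Z)]$ over $\{0,1\}^n$, then $p_j\ge p_k$ whenever $s_j=1$ and $s_k=0$.*

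**Proof:** Assume that $s_j=1$, $s_k=0$ and $p_j<p_k$, and let $\vec s\,'$ be $\vec s$ with entries $j$ and $k$ exchanged. For $x\in[0,1]$, let $g(x)$ be the expected gain $\mathrm E[F_\beta(\vec s\,',\vec Z)-F_\beta(\vec s,\vec Z)]$ when the parameter of $Z_j$ is set to $x$ and all else is held fixed.

1. *$g$ is affine.* By independence, the probability of each value of $\vec Z$ is a constant times $x$ or $1-x$.

2. *$g(p_k)=0$.* When $x=p_k$, exchanging the indices $j$ and $k$ preserves the distribution of $\vec Z$ and turns $F_\beta(\vec s,\vec Z)$ into $F_\beta(\vec s\,',\vec Z)$.

3. *$g(0)>0$.* When $x=0$ we have $Z_j=0$, so passing from $\vec s$ to $\vec s\,'$ adds $(\beta^2+1)Z_k$ to the numerator of Equation 1 and leaves its positive denominator unchanged. The gain is thus nonnegative, and is positive with probability $p_k>0$.

An affine function that is positive at 0 and zero at $p_k$ is positive on $[0,p_k)$. Hence $g(p_j)>0$, and $\vec s$ is not a maximizer. ∎
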